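\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\REAL}{\mathbb{R}}
\newcommand{\SPHERE}{\mathbb{S}^{n-1}}
\newcommand{\T}{\top}
\newcommand{\vt}[1]{\mathbf{#1}}
\newcommand{\x}{\vt{x}}
\newcommand{\g}{\vt{g}}
\newcommand{\s}{\vt{s}}
\newcommand{\y}{\vt{y}}
\newcommand{\z}{\vt{z}}
\newcommand{\w}{\vt{w}}
\newcommand{\p}{\vt{p}}
\newcommand{\e}{\vt{e}}
\newcommand{\vv}{\vt{v}}
\newcommand{\Ten}{\mathcal{T}}
\newcommand{\Btn}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}

\title{An Elementary Convergence Proof for Computing\\
Eigenvalues of Tensors Arising from a Hypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CEST algorithm of Chang, Chen, and Qi computes H- and Z-eigenvalues of
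even-order symmetric tensors by an L-BFGS iteration on the unit sphere.
Their main theorem states that the iterates have finite length and converge to
an eigenvector. Its proof takes the Kurdyka--{\L}ojasiewicz property from
semialgebraic geometry as given. We present a shorter proof that uses only
calculus and basic algebra. By taking the trace of a matrix, we show that the
reciprocal of a nonzero polynomial is a polynomial in its variables and its
logarithmic derivatives. The required gradient inequality is read off from this
identity, in a form that is uniform over the sphere. The convergence rates and
the probability bound for the extreme eigenvalue follow as well, under the
original hypotheses.
\end{abstract}

\noindent\textbf{Key words.} Eigenvalue, hypergraph, L-BFGS,
{\L}ojasiewicz inequality, symmetric tensor, trace.

\smallskip
\noindent\textbf{AMS subject classifications.} 15A18, 15A69, 65F15, 65K05, 90C53

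\section{Introduction}

Eigenvalues of tensors go back to Qi \cite{Qi05} and Lim \cite{Lim05}.
They entered hypergraph theory through the adjacency tensor of Cooper and Dutle
\cite{CD12} and the Laplacian and signless Laplacian tensors of Qi \cite{Qi14}.
To compute them for very large hypergraphs, Chang, Chen, and Qi \cite{CCQ16}
designed the algorithm CEST. Their main result \cite[Theorem 5.8]{CCQ16} is that,
from any initial point, the whole sequence of iterates has finite length and
tends to an eigenvector. Eigenvectors are not assumed to be isolated or
nondegenerate.

Proofs of such results have two layers. The first layer derives convergence from
the gradient inequality of {\L}ojasiewicz \cite{Loj63}, also called the
Kurdyka--{\L}ojasiewicz (KL) property. Absil et al.\ \cite{AMA05} did this for
descent methods with analytic costs. Attouch and Bolte \cite{AB09} obtained
convergence rates, and Bolte et al.\ \cite{BST14} streamlined the argument by
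making the inequality uniform near a compact set. Schneider and Uschmajew
\cite{SU15} treated line searches along retractions. Each of these works, like
\cite{CCQ16}, quotes or assumes the inequality.

The second layer is the inequality itself, and it is the deep one.
Bierstone and Milman \cite{BM88} proved it within the theory of subanalytic sets;
see Valette \cite{Val25} for a recent account based on curve selection.
Feehan \cite{Fee19} used resolution of singularities.
For polynomials, D'Acunto and Kurdyka \cite{DK05} bounded the exponent by
semialgebraic methods. Closest to our approach is the work of Lejeune-Jalabert
and Teissier \cite{LT08}, who obtained the complex inequality from integral
dependence, which they studied through normalized blow-ups and analytic arcs.

The merit function of CEST is only a ratio of two polynomials.
Can the convergence of CEST be proved without any of these theories?

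In this paper, we prove both layers from scratch. The key is that every nonzero
polynomial $P$ satisfies an identity $P\cdot\Phi(\x,\nabla P/P)=1$ with a
polynomial $\Phi$. If it did not, the chain rule would force an identity matrix
to have trace zero. Taking absolute values in the identity gives the gradient
inequality near a whole level set, so the iterates never have to be trapped in
a ball. The two estimates that we need about the algorithm follow from
compactness, and one telescoping sum finishes the proof.

The inequality is classical, and we claim no novelty for the statement of the
identity. Our contribution is its short proof, which we have not seen elsewhere,
and the self-contained analysis that results. Using traces of operators to handle
differentials is an idea from the residue theories of Tate \cite{Tat68} and
Lipman \cite{Lip87}. Standard devices from optimization are credited where they
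occur. No proof below relies on a cited result.

Section 2 fixes the notation, and Section 3 proves the identity and the gradient
inequality. We recall CEST in Section 4 and prove its convergence in Section 5.
Section 6 compares the proof with the original one.

\section{Preliminary on eigenvalues of tensors}

Let $k$ be even, and let $\Ten=(t_{i_1\cdots i_k})$ be a real symmetric tensor of
order $k$ and dimension $n$. We write
$\Ten\x^k=\sum t_{i_1\cdots i_k}x_{i_1}\cdots x_{i_k}$ and
$\Ten\x^{k-1}=\frac1k\nabla(\Ten\x^k)$.
Let $\Btn$ be another such tensor that is positive definite, i.e.,
$\Btn\x^k>0$ for $\x\neq0$. A real number $\lambda$ is an eigenvalue, with
eigenvector $\x\in\REAL^n\setminus\{0\}$, if
\begin{equation}\label{eig}
  \Ten\x^{k-1}=\lambda\Btn\x^{k-1}.
\end{equation}
The choices $\Btn\x^k=\sum_i x_i^k$ and $\Btn\x^k=\|\x\|^k$ give H- and
Z-eigenvalues respectively. In \cite{CCQ16}, $\Ten$ is the adjacency, Laplacian,
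or signless Laplacian tensor of a $k$-uniform hypergraph. Here it is arbitrary.

The merit function and its gradient are
\begin{equation}\label{merit}
  f(\x)=\frac{\Ten\x^k}{\Btn\x^k},\qquad
  \g(\x)=\frac{k}{\Btn\x^k}\left(\Ten\x^{k-1}-f(\x)\Btn\x^{k-1}\right).
\end{equation}
The function $f$ is smooth and homogeneous of degree zero on
$\REAL^n\setminus\{0\}$, and $\x^\T\g(\x)=0$.
Multiplying \eqref{eig} by $\x^\T$ gives $\lambda=f(\x)$. Hence $\x$ is an
eigenvector exactly when $\g(\x)=0$, and its eigenvalue is then $f(\x)$.
We denote the unit sphere by $\SPHERE$ and the maximum of $\|\g\|$ on it by $M$.

\section{A gradient inequality from linear algebra}

We begin with the algebraic identity. For instance, when $P=x_1x_2$ it reads
$P\cdot(\partial_1P/P)(\partial_2P/P)=1$.

\begin{Lemma}\label{Lem:id}
For every nonzero polynomial $P\in\REAL[x_1,\ldots,x_n]$, there is a real
polynomial $\Phi$ in $2n$ variables such that
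\begin{equation}\label{identity}
  P\cdot\Phi\left(\x,\frac{\nabla P}{P}\right)=1 .
\end{equation}
\end{Lemma}

\begin{proof}
We work inside the field of rational functions $\REAL(\x)$.
Let $\z=(\x,\nabla P/P)$, and let $A_0=\REAL[\z]$ be the ring of polynomial
expressions in its $2n$ entries. Suppose that the lemma fails, i.e.,
$1\notin PA_0$.

First, we enlarge the scalars in order to reach a finite dimension.
Call a subtuple $\w$ of $\z$ \emph{free} if $q(\w)\notin PA_0$ for every nonzero
real polynomial $q$. The empty tuple is free. Fix a maximal free subtuple $\w$,
and form the field $K=\REAL(\w)$ and the ring $A=K[\z]$.
Every element of $A$ equals $a/q(\w)$ with $a\in A_0$ and $q\neq0$, so freeness
gives $1\notin PA$. For an entry $z_j$ outside $\w$, maximality gives a
polynomial $q\neq0$ with $q(\w,z_j)\in PA$, and $q(\w,t)$ is a nonzero element of
$K[t]$ because $\w$ is free. Thus, modulo $PA$, high powers of $z_j$ are
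$K$-linear combinations of lower ones. It follows that $r=\dim_K(A/PA)$
satisfies $1\leq r<\infty$.

Second, we represent multiplication modulo $P^2A$ by matrices.
Let $\e=(e_1,\ldots,e_r)^\T\in A^r$ represent a basis of $A/PA$.
Since $P$ can be cancelled in $A$, the entries of $P\e$ represent a basis of
$PA/P^2A$. So the entries of $\e$ and $P\e$ together represent a basis of
$A/P^2A$. Hence each $a\in A$ determines unique matrices
$E_a,F_a\in K^{r\times r}$, linear in $a$, such that
\begin{equation*}
  a\e\equiv(E_a+PF_a)\e \pmod{P^2A}.
\end{equation*}
We have $E_1=I$ and $F_1=0$. From
$ab\e\equiv(E_a+PF_a)b\e\equiv(E_a+PF_a)(E_b+PF_b)\e$, we get
\begin{equation*}
  E_{ab}=E_aE_b \qquad\text{and}\qquad F_{ab}=F_aE_b+E_aF_b .
\end{equation*}
For a monomial $a=x_{i_1}\cdots x_{i_m}$, this product rule gives
\begin{equation*}
  F_a=\sum_{j=1}^m E_{x_{i_1}\cdots x_{i_{j-1}}}\,F_{x_{i_j}}\,
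      E_{x_{i_{j+1}}\cdots x_{i_m}} .
\end{equation*}
Under the trace, the last factor of each term can be moved to the front.
We obtain the chain rule
\begin{equation}\label{chain}
  \tr F_a=\sum_{i=1}^n\tr\left(E_{\partial_ia}F_{x_i}\right),
\end{equation}
which extends by linearity to all $a\in\REAL[\x]$.

Finally, take $a=P$. Then $F_P=I$, while $E_{\partial_iP}=0$ because
$\partial_iP=Pz_{n+i}\in PA$. So \eqref{chain} says that $r=0$ in the field
$K\supseteq\REAL$, a contradiction.
\end{proof}

The {\L}ojasiewicz inequality for $f$ follows by estimating the left-hand side
of \eqref{identity}.

\begin{Theorem}\label{Th:Loj}
For every $\lambda\in\REAL$, there exist $\theta\in[\frac12,1)$,
$\varepsilon>0$, and $C_K>0$ such that
\begin{equation}\label{Loj}
  |f(\x)-\lambda|^{\theta}\leq C_K\|\g(\x)\|
\end{equation}
for all $\x\in\SPHERE$ with $|f(\x)-\lambda|<\varepsilon$.
\end{Theorem}

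\begin{proof}
Put $h=f-\lambda$ and $b=\Btn\x^k$. Only points with $h\neq0$ need attention, so
we may assume that the polynomial $P=bh$ is nonzero. At such points,
$\nabla P/P=\g/h+\nabla b/b$. Since $\x$, $b$, and $\nabla b/b$ are bounded on
$\SPHERE$, the identity \eqref{identity} gives a constant $C>0$ such that
\begin{equation*}
  1\leq C|h|\,\bigl(\max\{1,\|\g\|/|h|\}\bigr)^{d},
  \qquad\text{where } d=\max\{2,\deg\Phi\}.
\end{equation*}
If $|h|<\varepsilon=1/C$, the maximum must exceed $1$, and so
$|h|^{d-1}\leq C\|\g\|^d$. This is \eqref{Loj} with $\theta=1-1/d$ and
$C_K=C^{1/d}$.
\end{proof}

\section{The CEST algorithm}

We recall the method of \cite{CCQ16}. Its parameters are a memory length $L$ and
constants $\eta,\beta,\kappa\in(0,1)$. It starts from any $\x_1\in\SPHERE$.
Write $\g_c=\g(\x_c)$. If $\g_c=0$, the method stops at the eigenvector $\x_c$.
Otherwise, it computes $\x_{c+1}$ as follows.

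\subsection{L-BFGS gives the direction}

For $1\leq i<c$, let $\s_i=\x_{i+1}-\x_i$ and $\y_i=\g_{i+1}-\g_i$.
For $i\leq0$, let $\s_i=\y_i=0$. Put $\rho_i=1/(\y_i^\T\s_i)$ if
$\y_i^\T\s_i\geq\kappa$, and $\rho_i=0$ otherwise.
Let $(\s,\y)$ be the latest pair.\footnote{This pair carries the index $c$ in
\cite{CCQ16}. It does not matter for our proof which pair is used.}
If $\y^\T\s<\kappa$, set $\gamma_c=1$. Otherwise, let $\gamma_c$ be any of
\begin{equation}\label{gamma}
  \frac{\y^\T\s}{\|\y\|^2},\qquad\frac{\|\s\|^2}{\y^\T\s},\qquad
  \frac{\|\s\|}{\|\y\|}.
\end{equation}
Starting from $H=\gamma_cI$, apply for $i=c-L,\ldots,c-1$ the updates
\begin{equation}\label{bfgs}
  H\gets V_i^\T HV_i+\rho_i\s_i\s_i^\T,\qquad
  \text{where } V_i=I-\rho_i\y_i\s_i^\T .
\end{equation}
The result is $H_c$, and the search direction is $\p_c=-H_c\g_c$.

\subsection{The Cayley transform gives the new iterate}

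For $\x\in\SPHERE$ and $\vv\in\REAL^n$, define
\begin{equation*}
  R(\x,\vv)=(I-W)(I+W)^{-1}\x,\qquad\text{where } W=\x\vv^\T-\vv\x^\T .
\end{equation*}
As $W$ is skew-symmetric, $I+W$ is invertible and $(I-W)(I+W)^{-1}$ is
orthogonal. So $R$ is a smooth map into $\SPHERE$.
Let $\alpha_c$ be the first number $\alpha$ in the list $1,\beta,\beta^2,\ldots$
that satisfies
\begin{equation}\label{armijo}
  f(R(\x_c,\alpha\p_c))\leq f(\x_c)+\eta\alpha\p_c^\T\g_c .
\end{equation}
The new iterate is $\x_{c+1}=R(\x_c,\alpha_c\p_c)$.

\section{Convergence analysis}

We first compare the decrease and the length of one step with $\|\g_c\|$.
Then we combine these estimates with Theorem \ref{Th:Loj} to get the main theorem
and the rates. Random initial points are treated last.

\subsection{Basic descent estimates}

It is well known that BFGS updates preserve positive definiteness \cite{NW06}.
Compactness makes this property uniform.

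\begin{Lemma}\label{Lem:H}
There are constants $0<C_L\leq1\leq C_U$ such that the eigenvalues of every
$H_c$ lie in $[C_L,C_U]$.
\end{Lemma}

\begin{proof}
We have $\|\s_i\|\leq2$, $\|\y_i\|\leq2M$, and $0\leq\rho_i\leq1/\kappa$.
The functions \eqref{gamma} are continuous and positive on the compact set
$\{\|\s\|\leq2,\ \|\y\|\leq2M,\ \y^\T\s\geq\kappa\}$, so $\gamma_c$ stays in a
fixed compact interval of $(0,\infty)$. Let $\gamma_c$ and the $L$ triples
$(\rho_i,\s_i,\y_i)$ vary independently over these ranges. Then the symmetric
matrix $H_c$ is a continuous function on a compact set that does not depend on
$c$. It suffices to show that it is positive definite at every point of this set.

If $H$ is positive definite and $\vv\neq0$, the quadratic form of the update
\eqref{bfgs} at $\vv$ is
\begin{equation*}
  (V_i\vv)^\T H(V_i\vv)+\rho_i(\s_i^\T\vv)^2 .
\end{equation*}
Both terms are nonnegative. If the second one vanishes, then $V_i\vv=\vv$ and
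the first one is positive.
\end{proof}

Next, we apply Taylor's theorem to $f\circ R$, as is customary in optimization on
compact manifolds \cite{BAC19}.

\begin{Lemma}\label{Lem:step}
The line search terminates, and there are constants $C_1,C_2>0$ such that every
step satisfies
\begin{equation}\label{step}
  f(\x_c)-f(\x_{c+1})\geq C_1\|\g_c\|^2
  \qquad\text{and}\qquad
  \|\x_{c+1}-\x_c\|\leq C_2\|\g_c\| .
\end{equation}
\end{Lemma}

\begin{proof}
Since $(I-W)(I+W)^{-1}=I-2W+O(\|W\|^2)$, we have
$R(\x,\vv)=\x+2\vv-2(\x^\T\vv)\x+O(\|\vv\|^2)$.
Because $\x^\T\g(\x)=0$, the gradient of $\vv\mapsto f(R(\x,\vv))$ at $\vv=0$ is
$2\g(\x)$. On the compact set $\{\x\in\SPHERE,\ \|\vv\|\leq C_UM\}$,
Taylor's theorem therefore gives a constant $C\geq1$ with
\begin{equation}\label{taylor}
  \|R(\x,\vv)-\x\|\leq C\|\vv\|,\qquad
  f(R(\x,\vv))\leq f(\x)+2\vv^\T\g(\x)+C\|\vv\|^2 .
\end{equation}
By Lemma \ref{Lem:H},
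\begin{equation*}
  \|\p_c\|\leq C_U\|\g_c\|,\qquad
  \|\p_c\|^2\leq-C_U\p_c^\T\g_c,\qquad
  -\p_c^\T\g_c\geq C_L\|\g_c\|^2 .
\end{equation*}
In particular, \eqref{taylor} applies to $\vv=\alpha\p_c$ for all
$\alpha\in(0,1]$. Put $C_2=CC_U\geq1$. For $0<\alpha\leq1/C_2$, we get
\begin{equation*}
  f(R(\x_c,\alpha\p_c))-f(\x_c)\leq(2-C_2\alpha)\,\alpha\p_c^\T\g_c
  \leq\eta\alpha\p_c^\T\g_c .
\end{equation*}
So the search ends with $\beta/C_2\leq\alpha_c\leq1$. Now \eqref{armijo} gives
the first inequality in \eqref{step} with $C_1=\eta\beta C_L/C_2$, and
\eqref{taylor} gives the second.
\end{proof}

\subsection{Convergence of the iterates}

We can now prove the main theorem \cite[Theorem 5.8]{CCQ16}. The telescoping
step is the argument of {\L}ojasiewicz in its discrete form \cite{AMA05,AB09}.

\begin{Theorem}\label{Th:main}
Every infinite sequence $\{\x_c\}$ produced by CEST satisfies
\begin{equation*}
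  \sum_{c=1}^{\infty}\|\x_{c+1}-\x_c\|<+\infty .
\end{equation*}
It converges to a point $\x_*\in\SPHERE$ with $\g(\x_*)=0$, that is, to an
eigenvector with eigenvalue $f(\x_*)=\lim_{c\to\infty}f(\x_c)$.
\end{Theorem}

\begin{proof}
By \eqref{step}, the bounded sequence $f(\x_c)$ decreases strictly to a limit
$\lambda_*$. Put $r_c=f(\x_c)-\lambda_*>0$. Theorem \ref{Th:Loj} with
$\lambda=\lambda_*$ gives
\begin{equation}\label{Loj-seq}
  r_c^{\theta}\leq C_K\|\g_c\|\qquad\text{for all large } c .
\end{equation}
For these $c$, the concavity of $t^{1-\theta}$, \eqref{step}, and
\eqref{Loj-seq} yield
\begin{equation*}
  \frac{r_c^{1-\theta}-r_{c+1}^{1-\theta}}{1-\theta}
  \geq\frac{r_c-r_{c+1}}{r_c^{\theta}}
  \geq\frac{C_1}{C_K}\|\g_c\|
  \geq\frac{C_1}{C_KC_2}\|\x_{c+1}-\x_c\| .
\end{equation*}
Summing, we obtain for all large $c$
\begin{equation}\label{tail}
  \sum_{i=c}^{\infty}\|\x_{i+1}-\x_i\|
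  \leq\frac{C_KC_2}{(1-\theta)C_1}\,r_c^{1-\theta}.
\end{equation}
So the sequence has finite length and converges to some $\x_*\in\SPHERE$.
Finally, $C_1\|\g_c\|^2\leq r_c\to0$ shows that $\g(\x_*)=0$.
\end{proof}

The rates of \cite[Theorem 5.10]{CCQ16}, whose form is due to Attouch and Bolte
\cite{AB09}, follow from \eqref{tail}. Theorem \ref{Th:Loj} supplies one
admissible exponent, but any exponent that is valid near $\x_*$ may be used.

\begin{Theorem}\label{Th:rate}
In Theorem \ref{Th:main}, let $\theta\in(0,1)$ and $C_K>0$ be such that
\eqref{Loj} holds with $\lambda=f(\x_*)$ for all $\x\in\SPHERE$ near $\x_*$.
\begin{itemize}
\item If $\theta\leq\frac12$, then $\|\x_c-\x_*\|=O(\varrho^c)$ for some
  $\varrho\in(0,1)$.
\item If $\theta>\frac12$, then
  $\|\x_c-\x_*\|=O\bigl(c^{-\frac{1-\theta}{2\theta-1}}\bigr)$.
\end{itemize}
\end{Theorem}

\begin{proof}
Since $\x_c\to\x_*$, the inequality \eqref{Loj-seq} holds for this $\theta$, and
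hence so does \eqref{tail}. Thus $\|\x_c-\x_*\|=O(r_c^{1-\theta})$, and it remains
to estimate $r_c$. Let $\delta=C_1/C_K^2$. For large $c$, we have $r_c\leq1$ and,
by \eqref{step} and \eqref{Loj-seq}, $r_c-r_{c+1}\geq\delta r_c^{2\theta}$.

If $\theta\leq\frac12$, then $0<r_{c+1}\leq(1-\delta)r_c$, so $r_c$ decays
geometrically. If $\theta>\frac12$, the convexity of $t^{1-2\theta}$ gives
\begin{equation*}
  r_{c+1}^{1-2\theta}-r_c^{1-2\theta}
  \geq(2\theta-1)\,r_c^{-2\theta}(r_c-r_{c+1})\geq(2\theta-1)\delta .
\end{equation*}
Summing, we get $r_c=O(c^{-1/(2\theta-1)})$.
\end{proof}

\subsection{Reaching the extreme eigenvalue}

Since \eqref{Loj} holds near a whole level set, it separates the smallest
eigenvalue from all the others. This gives \cite[Theorem 5.11]{CCQ16}.

\begin{Theorem}\label{Th:prob}
There is a constant $\varsigma\in(0,1]$ with the following property.
If CEST is run from $N$ independent, uniformly distributed points of $\SPHERE$,
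then with probability at least $1-(1-\varsigma)^N$ the least of the $N$ resulting
values is the smallest eigenvalue.
\end{Theorem}

\begin{proof}
Let $\lambda$ be the minimum of $f$ on $\SPHERE$. By homogeneity, it is also the
minimum on $\REAL^n\setminus\{0\}$. So $\g=0$ at a minimizer, and $\lambda$ is
the smallest eigenvalue. By Theorem \ref{Th:Loj}, no eigenvalue lies in
$(\lambda,\lambda+\varepsilon)$. The set
$\{\x\in\SPHERE:f(\x)<\lambda+\varepsilon\}$ is nonempty and open in $\SPHERE$,
so it has a probability $\varsigma>0$. A run that starts in this set never
increases $f$, and it stops at or converges to an eigenvector. Its eigenvalue
must be $\lambda$. All $N$ initial points miss the set with probability
$(1-\varsigma)^N$.
\end{proof}

The largest eigenvalue is covered by applying these results to $-\Ten$.

\section{Conclusion}

We proved the convergence theorem for CEST, together with its rates and its
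probability bound, for the unchanged algorithm and with no extra hypothesis.
In comparison with \cite{CCQ16}, the proof is simpler in three respects.
First, the quoted KL property, and the geometry behind it, is replaced by the
trace computation of Lemma \ref{Lem:id}.
Second, the resulting inequality is uniform, which removes the induction that
confines the iterates to a ball \cite[Lemma 5.7]{CCQ16}.
Third, Lemmas \ref{Lem:H} and \ref{Lem:step} take the place of the five lemmas in
the appendix of \cite{CCQ16} and of the explicit calculations with the Cayley
transform \cite[Lemmas 4.2 and 5.4]{CCQ16}. The lower bound on the step length
\cite[Lemma 5.9]{CCQ16} is not needed.

Unlike the classical proofs of the gradient inequality, ours does not cover
general analytic functions, and it gives no explicit bound on the exponent.
Neither is required for the theorems of \cite{CCQ16}.

\end{document}
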